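# Particle Fusion using the Logarithmic Opinion Pool: Sharp Rates for Smooth Positive Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensing agents that run particle filters exchange samples, while their fusion rules are defined for densities. We determine how accurately one fusion step can be carried out from $n$ independent particles per input. The inputs are $s$-Hölder densities on the $d$-dimensional torus, bounded away from zero, and the output must be a probability distribution. For the logarithmic opinion pool of two or more inputs, the smallest worst-case $L_1$ error in the law of a fused particle has order $n^{-2s/d}$. The Monte Carlo rate $n^{-1/2}$, uniformly over bounded test functions, is attainable if and only if $s\ge d/4$. For the product of $N\ge2$ densities, and for the $N$-th power used in distributed Bayesian filtering, it is attainable if and only if $s\ge d/2$. More generally, for every nontrivial rule that multiplies fixed real powers of its inputs, and for all $s$ and $d$, we find both optimal errors up to constant factors. The new lower bounds come from the nonnegativity of the output.

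## 1 Introduction

Agents in a sensor network can track a target by exchanging probability density functions (pdfs) and combining them. A standard way to combine pdfs is the Logarithmic Opinion Pool (LogOP), their normalized weighted geometric mean (Genest and Zidek, 1986). In the Distributed Bayesian Filtering (DBF) algorithm of Bandyopadhyay and Chung (2018), each of $N$ agents pools the pdfs of its neighbors and raises the result to the power $N$. Remark 2 of that paper treats sending resampled particles as equivalent to sending a pdf. However, two independent particle sets have no point in common, so they cannot be multiplied directly.

Existing ways to implement such rules fall into three categories. Methods in the first category use a parametric family or a finite basis (Hlinka et al., 2012; Battistelli and Chisci, 2014). Methods in the second need to evaluate the input pdfs or their derivatives, as in importance sampling and Monte Carlo fusion (Dai et al., 2019).

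Methods in the third category use the particles alone, usually through kernel density estimates (Ihler et al., 2003; Üney et al., 2013; Neiswanger et al., 2014). For products, the guarantee of Neiswanger et al. is the density estimation rate $n^{-s/(2s+d)}$. Expectations under a product of densities are also studied by Carlotti et al. (2026). The present paper concerns the third category.

For the linear opinion pool, particles cause no loss: a particle of a randomly chosen agent has exactly the pooled law. We ask how much must be lost for the LogOP and for the power step, whatever method is used. We are not aware of earlier minimax results on this question.

In this paper, we answer it for one fusion step with independent particles and smooth pdfs that are bounded away from zero on a torus. There are three regimes: pooling, multiplication, and division. Pooling retains the Monte Carlo rate with half the smoothness that the other two require. The rates for multiplication depend on the exponents only through their sum rounded up, and their formula changes at $s=2$. Table 1 lists all rates.

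The upper bounds combine several known ideas. Reweighting the union of the particle sets appears in Üney et al. (2013). Corrections with a quadratic remainder, and the threshold $d/4$, come from the estimation of scalar integral functionals (Bickel and Ritov, 1988; Birgé and Massart, 1995). Our nonnegative weights use the Poisson product estimator (Beskos et al., 2006) and the polynomial method of Bernoulli factories (Keane and O'Brien, 1994; Nacu and Peres, 2005).

The closest known lower bound is $n^{-4s/(4s+d)}$ for estimating the normalizing constant of a pool when $s<d/4$ (Krishnamurthy et al., 2014). It is smaller than the lower bounds proved here, which need a different argument. We show that the exponents of the fusion rule prescribe how many input particles must lie next to a typical output point. A particle count cannot be negative or fractional, and it is rarely large. These three facts give the three regimes. Integrality of counts is also the basis of the condition of Yamada (1961) for point processes.

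Section 2 states the problem, and Section 3 constructs the weights. Section 4 presents the algorithm, the lower bounds, and the consequences for DBF. Section 5 gives an example, and Section 6 concludes.

## 2 Preliminaries and Problem Statement

The state space is $\mathcal X=\mathbb R^d/\mathbb Z^d$. For $t>0$, the norm $\|f\|_{C^t}$ is the largest of the following: the sup norms of the derivatives of $f$ of order at most $\lceil t\rceil-1$, and the Hölder constants, with exponent $t-\lceil t\rceil+1$, of those of highest order. We write $\nu(\varphi)=\int\varphi\,d\nu$, and $*$ denotes convolution.

The positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $d$ and on the quantities $s,B,a_1,\dots,a_M$ introduced below. The sample size is assumed large enough in terms of these quantities.

### 2.1 Fusion Rules

Fix nonzero real exponents $a_1,\dots,a_M$ and a known function $g$. The fused pdf is
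$$
\pi(x)=\frac1Z\,g(x)\prod_{i=1}^M p_i(x)^{a_i},\tag{1}
$$
where $Z$ is the normalizing constant. Put $A=\sum_i a_i$ and $m=\lceil A\rceil$. We exclude the trivial case $M=1$, $a_1=1$. Every other rule has one of three types.

- **Type I (pooling):** all $a_i>0$ and $A\le1$. The LogOP has $A=1$.
- **Type II (multiplication):** all $a_i>0$ and $A>1$. An example is the joint likelihood $\prod_i p_i$.
- **Type III (division):** some $a_i<0$. An example is the removal of common information, $p_1p_2/p_3$.

### 2.2 Particle Communication Model

**Assumption 1.** For known $s>0$ and $B\ge2$, each unknown pdf satisfies $p_i\ge1/B$ and $\|p_i\|_{C^s}\le B$. The function $g$ is measurable, with $1/B\le g\le B$.

**Assumption 2.** The receiving agent observes $n$ particles drawn from each $p_i$, all independent. It has no other access to the $p_i$.

A *fusion method* is any possibly randomized map from these particles to a probability measure $\hat\pi$ on $\mathcal X$. The output may be a weighted particle set, a fitted mixture, or any other distribution.

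### 2.3 Problem Statement

We measure accuracy by
$$
b(\hat\pi)=\sup_{|\varphi|\le1}\big|\mathbb E\hat\pi(\varphi)-\pi(\varphi)\big|,\qquad
r(\hat\pi)=\sup_{|\varphi|\le1}\big(\mathbb E|\hat\pi(\varphi)-\pi(\varphi)|^2\big)^{1/2}.\tag{2}
$$
The bias $b$ is the $L_1$ distance between $\pi$ and the law of one particle drawn from $\hat\pi$. The error $r$ is the usual metric for particle filters (Rebeschini and van Handel, 2015). Clearly $b\le r$. An exact sample of size $n$ from $\pi$ would have $b=0$ and $r\le n^{-1/2}$.

Let $b_n^\star$ and $r_n^\star$ be the infima, over all fusion methods, of the worst-case values of $b$ and $r$ under Assumptions 1–2. Our aim is to find their orders.

## 3 Logarithmic Opinion Pool and Nonnegative Weights

A *batch* from agent $i$ consists of a Poisson($\lambda$) number of unused particles. It is a Poisson process of intensity $\lambda p_i$, and its typical spacing is $h=\lambda^{-1/d}$. We add a fictitious agent $0$ with $p_0\equiv1$, whose particles the receiver simulates.

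For Types I and II, put $c_i=a_i/m$ for $i\ge1$ and $c_0=1-A/m$. With $t_0=1$, Taylor expansion near $t_1=\dots=t_M=1$ gives
$$
\prod_{i=1}^M t_i^{a_i}=\sum_{i=0}^M c_i\,t_i^m+O\Big(\max_i|t_i-1|^2\Big).\tag{3}
$$
All coefficients $c_i$ are nonnegative. For the LogOP, (3) says that the geometric and arithmetic means agree to first order. We apply it to the ratios of the $p_i$ to their smoothed versions. For Type III, put $c_0=1$ and $c_i=0$ for $i\ge1$.

**Definition 1.** A function is *admissible* if it has the form
$$
\psi(x)=\Psi\big(\kappa_1*p_{i_1}(x),\dots,\kappa_q*p_{i_q}(x)\big).
$$
Here $\Psi$ is a fixed smooth, strictly positive function on $\mathbb R^q$. The $\kappa_j$ are known kernels, possibly signed, that satisfy $\|\kappa_j\|_\infty\le C\lambda$ and are supported in the ball of radius $Ch$ about the origin.

The next two lemmas are proved in the Appendix.

**Lemma 1.** Let $\psi$ be admissible and fix $J>0$. From a bounded number of batches one can compute a random field $W(x)$, with a $\sigma$-field $\mathscr P$ generated by some of these batches, such that:

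1. $0\le W\le C$.
2. Given $\mathscr P$, the values $W(x)$ and $W(x')$ are independent when $|x-x'|>Ch$.
3. $\mathbb E\,\big|\mathbb E[W(x)\mid\mathscr P]-\psi(x)\big|^2\le C\lambda^{-2J}$ for every $x$.

The constants and the number of batches may depend on $J$ and $\Psi$, but not on $\lambda$.

For Type II we also need a finer scale $\ell\le h$. Put $u=\lambda\ell^d\le1$, let $k$ be the uniform pdf on $[-\ell/2,\ell/2]^d$, and set $F_i=(k*p_i)^m$. For Types I and III, set $F_i=p_i$. Define
$$
\sigma=\min\Big\{s,\ \frac{2(d+s)}{d+2}\Big\}.\tag{4}
$$
Thus $\sigma=s$ exactly when $s\le2$.

**Lemma 2.** Under Assumption 1, for large $\lambda$ there are admissible functions $\psi_0,\dots,\psi_M$ such that
$$
\Big\|\sum_{i=0}^M c_i\psi_iF_i-\prod_{i=1}^M p_i^{a_i}\Big\|_\infty\le C\delta,\qquad
\delta=\begin{cases}h^{2s}&\text{Type I},\\ h^su^{\sigma/d}+h^{2s}&\text{Type II},\\ h^s&\text{Type III}.\end{cases}\tag{5}
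$$
All constants are uniform in $u$.

We only use values $u\ge c/\lambda$. For these, the first term in the Type II bound dominates up to a constant.

## 4 Particle Fusion Algorithm

Algorithm 1 multiplies an unbiased estimate of each $F_i$ by the weight from Lemma 1. For the LogOP we have $c_0=0$, so the output is a nonnegative reweighting of received particles.

> **Algorithm 1: Particle fusion**
>
> 1. Split each agent's particles into a fixed number of batches, with $\lambda=cn$.
> 2. For Types I and III, use one batch $\Pi_i$ to form $\xi_i=\lambda^{-1}\sum_{t\in\Pi_i}\delta_t$. For Type II, use $m$ batches to form
> $$\xi_i(dx)=\prod_{j=1}^m\Big(\frac1\lambda\sum_{t\in\Pi_{ij}}k(x-t)\Big)dx .$$
> 3. From the other batches, compute the field $W_i$ of Lemma 1 for each $\psi_i$ of Lemma 2, with $J=1+2s/d$.
> 4. Return the normalization $\hat\pi$ of $\mu=g\sum_i c_iW_i\,\xi_i$. If $\mu=0$, return the uniform pdf.

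The optimal exponents are given in Table 1.

**Table 1.** Exponents in $b_n^\star\asymp n^{-\beta}$ and $r_n^\star\asymp n^{-\rho}$.

| Type | $\beta$ | $\rho$ |
|---|---|---|
| I | $\dfrac{2s}{d}$ | $\min\Big\{\dfrac12,\ \dfrac{2s}{d}\Big\}$ |
| II | $\dfrac sd+\dfrac{\sigma}{(m-1)d}$ | $\min\Big\{\dfrac12,\ \dfrac{(m-1)s+\sigma}{(m-1)d+2\sigma}\Big\}$ |
| III | $\dfrac sd$ | $\min\Big\{\dfrac12,\ \dfrac sd\Big\}$ |

**Theorem 3.** Under Assumptions 1–2, Algorithm 1, with a suitable $u$ for Type II, satisfies $r(\hat\pi)\le Cn^{-\rho}$. A rejection sampler based on the same weights returns one particle whose law is within $Cn^{-\beta}$ of $\pi$ in $L_1$.

*Proof.* Both methods will request Poisson batches of total mean at most $n/2$ from each agent, and at most $n^{1/4}$ further particles. The supply runs out with probability $O(e^{-cn})$, in which case we return an arbitrary output. We may therefore analyze them with an unlimited supply.

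**Step 1.** We first bound $r$. The mean density of $\xi_i$ is $F_i$. Let $H$ be a bounded function. For Types I and III, $\operatorname{Var}\xi_i(H)\le C/\lambda$.

For Type II, the densities of $\xi_i$ at two points are independent when the points differ by more than $\ell$ in some coordinate. Each density has second moment at most $Cu^{-m}$. Hence
$$
\operatorname{Var}\xi_i(H)\le C\ell^du^{-m}=\frac{C}{\lambda u^{m-1}} .
$$
These bounds apply to $H=g\varphi W_i$ conditionally on $W_i$, because $W_i$ is bounded and independent of $\xi_i$.

By Lemma 1, the integral $\int g\varphi W_iF_i\,dx$ has variance at most $Ch^d=C/\lambda$ given $\mathscr P$. Its conditional mean differs from $\int g\varphi\psi_iF_i\,dx$ by $O(\lambda^{-J})$ in $L_2$. Together with (5), this gives, for $|\varphi|\le1$,
$$
\big(\mathbb E|\mu(\varphi)-Z\pi(\varphi)|^2\big)^{1/2}\le C\delta+C(\lambda u^{m-1})^{-1/2},\tag{6}
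$$
where $u=1$ for Types I and III. We have $Z\asymp1$ and
$$
Z\big(\hat\pi(\varphi)-\pi(\varphi)\big)=\big(Z-\mu(1)\big)\hat\pi(\varphi)+\mu(\varphi)-Z\pi(\varphi).
$$
So the right side of (6) also bounds $r(\hat\pi)$, up to a constant.

This proves the claim for Types I and III. For Type II, take $u=1$ if $s\ge d/2$. Otherwise take
$$
u\asymp n^{-(d-2s)/((m-1)d+2\sigma)},\tag{7}
$$
for which both $n^{-s/d}u^{\sigma/d}$ and $(nu^{m-1})^{-1/2}$ have order $n^{-\rho}$.

**Step 2.** We next construct a proposal that either fails or returns a pair $(i,X)$ with density
$$
\gamma\,F_i(x)\,\big(1+O(\delta)\big).\tag{8}
$$
The factor $\gamma\asymp1$ may depend on the pdfs, but not on $i$ or $x$. For Types I and III, choose $i$ uniformly from $\{0,\dots,M\}$ and take an unused particle of agent $i$.

For Type II, let $1/\ell=\lceil\lambda^{m/((m-1)d)}\rceil$. Then $u\asymp\lambda^{-1/(m-1)}$ and $u^m\asymp\ell^d$. Partition $\mathcal X$ into cubes of side $\ell$, and shift the grid by a uniform vector $U\in[0,\ell)^d$. A *site* is a pair $(i,x)$ in which $x$ is the center of a cube.

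Fix an integer $R\ge1+sm/d$. At a site, let $N_1,\dots,N_m$ be the counts of $m$ batches of agent $i$ in the cube. Toss a coin with conditional success probability $\prod_j(\min\{N_j,R\}/R)$. Each $N_j$ is Poisson with mean $u\,(k*p_i)(x)$, so the success probability is
$$
q=(u/R)^mF_i(x)\,\big(1+O(u^R)\big).
$$
Repeat the toss $R$ times with independent batches. Call the site *active* if a failure occurs and the first failure is at an even-numbered toss. This has probability $q/(1+q)+O(q^R)$. By the choice of $R$, the odds of being active are
$$
o_i(x)=(u/R)^mF_i(x)\,\big(1+O(\ell^s)\big).
$$

If exactly one site is active, propose it. Otherwise the proposal fails. Given $U$, the sites are independent, so $(i,x)$ is proposed with probability $G(U)\,o_i(x)$, where
$$
G(U)=\prod_{\text{sites}}\big(1+o_i(x)\big)^{-1}.
$$

Up to $O(\ell^s)$, the quantity $-\log G(U)$ is a Riemann sum of the function
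$$
\sum_i\ell^{-d}\log\big(1+(u/R)^mF_i\big),
$$
whose $C^s$ norm is bounded. Such Riemann sums are exact for trigonometric polynomials of degree less than $1/\ell$ in each variable. By Jackson's theorem, these polynomials approximate a function of bounded $C^s$ norm uniformly within $O(\ell^s)$. Therefore $G(U)=G_0(1+O(\ell^s))$, with $G_0\asymp1$ independent of $U$.

After averaging over $U$, the proposal has density $\ell^{-d}G_0\,o_i(x)(1+O(\ell^s))$. Since $\ell^s=h^su^{s/d}\le\delta$, this proves (8).

**Step 3.** Compute $W_i$ from further batches, and accept the proposal with probability $c\,c_i\,g(X)W_i(X)$, with $c$ small enough that this is at most one. By (5), (8), and Lemma 1, the accepted point has unnormalized density $\gamma'(\pi(x)+O(\delta))$, where $\gamma'\asymp1$. For each type, $\delta\asymp\lambda^{-\beta}$.

Thus an attempt succeeds with probability at least a constant $c'>0$. On success, its law is within $C\lambda^{-\beta}$ of $\pi$. Make independent attempts $j=1,\dots,\lfloor n^{1/4}\rfloor$ with $\lambda=cn/j^2$, and return the first accepted point. The $L_1$ error is at most
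$$
C\sum_{j\ge1}(1-c')^{j-1}(n/j^2)^{-\beta}+2(1-c')^{\lfloor n^{1/4}\rfloor}\le Cn^{-\beta}.\qquad\blacksquare
$$

### 4.1 Lower Bounds

**Theorem 4.** Under Assumptions 1–2, $b_n^\star\ge cn^{-\beta}$ and $r_n^\star\ge cn^{-\rho}$. Hence all rates in Table 1 are sharp.

*Proof.* **Step 1.** We first derive an identity for the particles near the output. Fix a fusion method and a nonempty set $I$ of agents, and put $a=\sum_{i\in I}a_i$. Let $\ell\le L/2$ be negative powers of two with $nL^d\le1$. Partition $\mathcal X$ into cells of side $L$, with centers $x_j$.

Let $0\le\chi\le1$ be smooth, supported in $(-\frac12,\frac12)^d$, and equal to one on $[-\frac14,\frac14]^d$. Consider the finite-dimensional space spanned by
$$
\chi,\quad\chi^2,\quad\chi t_1,\ \dots,\ \chi t_d,\quad\chi|t|^2 .
$$
Choose a centered ball $\mathcal B$ in this space such that $\frac12\mathcal B$ contains $\pm\chi$, $\pm\chi^2$, and $\chi|t-t_0|^2$ for all $t_0\in[-\frac14,\frac14]^d$. For $\theta_j\in\mathcal B$, define
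$$
f_\theta(x)=\exp\Big(\tau\sum_j\theta_j\big((x-x_j)/L\big)\Big),\qquad\tau=c_*L^s .
$$
Give the agents in $I$ the pdf proportional to $f_\theta$, and give the others the uniform pdf. For a small constant $c_*$, these pdfs satisfy Assumption 1 and $\frac12\le f_\theta\le2$. The fused pdf is $\pi_\theta\propto gf_\theta^{\,a}$.

Replace the sample of each agent in $I$ by a Poisson process of intensity $4nf_\theta$, and apply the method to $n$ of its points in random order. Too few points are available with probability $O(e^{-cn})$. Let $b\le r$ be the worst-case errors of the original method, both increased by $Ce^{-cn}$. They then bound the errors in this Poisson model. We may assume that $b$ is smaller than a fixed constant.

Divide the central cube of side $L/2$ in each cell into cubes $D$ of side $\ell$. There are $(2\ell)^{-d}$ such cubes in total. Define
$$
e_D(\theta)=\frac{|\mathbb E_\theta\hat\pi(D)-\pi_\theta(D)|}{b}+\frac{\mathbb E_\theta|\hat\pi(D)-\pi_\theta(D)|^2}{r^2}.
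$$
Apply (2) to the functions $\sum_D\pm\mathbf 1_D$, using the worst signs for the first term and independent random signs for the second. This gives $\sum_De_D(\theta)\le2$.

Now draw the $\theta_j$ independently and uniformly from $\mathcal B$. For some cube $D$, the mean of $e_D$ is at most $C\ell^d$. Fix this cube, let $x_D$ be its center, and regard $\chi$ as rescaled to its cell $j$. Consider the six perturbations
$$
\phi\in\big\{0,\ \pm\chi,\ \pm\chi^2,\ \chi\,|x-x_D|^2/L^2\big\}
$$
of the coordinate $\theta_j$. Conditionally on $\theta_j\in\frac12\mathcal B$, each $\theta+\phi$ has bounded density with respect to the original law of $\theta$. Hence there is one $\theta$ such that
$$
e_D(\theta+\phi)\le C\ell^d\quad\text{for all six }\phi.\tag{9}
$$
Fix this $\theta$ and drop it from the notation.

Let $T_\phi$ be the sum of $\phi$ over all Poisson points of the agents in $I$. The likelihood ratio of $\theta+\phi$ with respect to $\theta$ is $\exp(\tau T_\phi-\Lambda_\phi)$, where
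$$
\Lambda_\phi=4n|I|\int f\,(e^{\tau\phi}-1)\,dx .
$$
Because $\hat\pi(D)\ge0$, the formula $d\mathbb Q=\hat\pi(D)\,d\mathbb P/\mathbb E\hat\pi(D)$ defines a probability measure. It is the law of the data given that a fused particle falls in $D$.

Each fused pdf gives $D$ a mass of order $\ell^d$. So (9) shows that $\mathbb E_{\theta+\phi}\hat\pi(D)=\pi_{\theta+\phi}(D)(1+O(b))$. Dividing by the same relation for $\phi=0$ gives
$$
\mathbb E_{\mathbb Q}\,e^{\tau T_\phi}=e^{\Lambda_\phi}\,\frac{\pi(e^{a\tau\phi}\mid D)}{\pi(e^{a\tau\phi})}\,\big(1+O(b)\big).\tag{10}
$$

**Step 2 (Type III).** Let $I$ consist of one agent with exponent $a<0$, and take $\ell=L/2$ and $\phi=\chi$. The left side of (10) is at least one. Taking logarithms gives
$$
0\le a\tau+C\tau nL^d+Cb .
$$
Choose $L\asymp n^{-1/d}$ with $nL^d$ sufficiently small. Then $b\ge c\tau\asymp n^{-s/d}$.

**Step 3 (Type I).** Let $I$ consist of one agent. Its exponent satisfies $0<a<1$. Take $\ell=L/2$ and $\phi\in\{\chi,\chi^2\}$. For $t=\pm\tau$, equation (10) reads
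$$
\mathbb E_{\mathbb Q}\,e^{t(T_\phi-a)}=e^{H(t)}\big(1+O(b)\big),\qquad
H(t)=4n\int f\,(e^{t\phi}-1)\,dx-\log\pi(e^{at\phi}).
$$
We have $H(0)=0$ and $|H'|,|H''|\le CnL^d$ on $[-\tau,\tau]$. Add the two equations and use $e^z+e^{-z}\ge2+z^2$. This gives
$$
\mathbb E_{\mathbb Q}(T_\phi-a)^2\le C\big(nL^d+b/\tau^2\big).\tag{11}
$$

Since $\min\{z,1-z\}\le2(z-z^2)$ on $[0,1]$, the sum $T_\chi$ lies within $2(T_\chi-T_{\chi^2})$ of an integer. Therefore, for every configuration of particles,
$$
\min\{a,1-a\}\le3|T_\chi-a|+2|T_{\chi^2}-a| .
$$
Together with (11), this shows that $nL^d+b/\tau^2\ge c$. Choose $L\asymp n^{-1/d}$ with $nL^d\le c/2$. Then $b\ge c\tau^2/2\asymp n^{-2s/d}$.

**Step 4 (Type II).** Let $I$ contain all agents, so that $a=A>m-1$. Take $\ell$ with $u=n\ell^d\le2^{-d-2}$. If $s\le2$, put $L=2\ell$. If $s>2$, let $L$ be the largest power of two with $nL^{d+2}\le\ell^2$. In both cases,
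$$
L\ge2\ell,\qquad nL^d\le\ell^2/L^2,\qquad\tau\ell^2/L^2\asymp n^{-s/d}u^{\sigma/d}.
$$
Suppose that, for a small constant $\eta\le1$ chosen below,
$$
b\le\eta\,\tau\ell^2/L^2.\tag{12}
$$

First take $\phi=\chi|x-x_D|^2/L^2$ in (10). This function is nonnegative and is at most $d\ell^2/L^2$ on $D$. Using $e^z\ge1+z$, we obtain
$$
\mathbb E_{\mathbb Q}T_\phi\le C\ell^2/L^2 .
$$
Next use the perturbation $-\chi$. Since $\Lambda_{-\chi}\le0$, Jensen's inequality and (10) give
$$
\mathbb E_{\mathbb Q}T_\chi\ge A-CL^d-C\eta .
$$

Let $N_*$ count the Poisson points in the cell within distance $R\ell$ of $x_D$. Then $T_\chi\le N_*+L^2T_\phi/(R\ell)^2$, and so
$$
\mathbb E_{\mathbb Q}N_*\ge A-C(L^d+\eta+R^{-2}).
$$
Fix $R$ large and $\eta$ small. As $L^d\le1/n$, the right side is then at least $m-1+c$. It follows that $\mathbb E_{\mathbb Q}[N_*\mathbf 1_{N_*\ge m}]\ge c$, which gives
$$
\mathbb E\big[\hat\pi(D)\,N_*\mathbf 1_{N_*\ge m}\big]\ge c\ell^d.\tag{13}
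$$

Under $\mathbb P$, the count $N_*$ is Poisson with mean at most $Cu$. Hence $\mathbb E[N_*^2\mathbf 1_{N_*\ge m}]\le Cu^m$. We use (13) in two ways.

*Bias.* Since $\hat\pi(D)\le1$, (13) implies $u^m\ge c\ell^d$, that is, $nu^{m-1}\ge c$. Choose $u\asymp n^{-1/(m-1)}$ small enough to violate this inequality. Then (12) must fail, and $b\ge cn^{-\beta}$.

*Mean-square error.* Suppose $s<d/2$, and choose $u$ as in (7), so that $u\to0$. If (12) fails, then $r\ge b\ge cn^{-\rho}$. If it holds, then (9), (13), and the Cauchy–Schwarz inequality give
$$
\ell^{2d}\le Cu^m\,\mathbb E\hat\pi(D)^2\le Cu^m\big(\ell^{2d}+r^2\ell^d\big).
$$
Thus $r^2\ge c/(nu^{m-1})$, and again $r\ge cn^{-\rho}$.

**Step 5.** It remains to show that $r_n^\star\ge cn^{-1/2}$ for all types. Let $\varphi(x)$ be the cosine of $2\pi$ times the first coordinate of $x$. Take $p_1\propto e^{t\varphi}$ with $t\in\{0,cn^{-1/2}\}$, and let the other pdfs be uniform.

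The Kullback–Leibler divergence between the two laws of the data is $O(nt^2)$. For small $c$, their total variation distance is therefore at most $1/2$. Also
$$
\frac{d}{dt}\pi_t(\varphi)=a_1\operatorname{Var}_{\pi_t}\varphi,
$$
which is bounded away from zero. The two values of $\pi(\varphi)$ thus differ by order $n^{-1/2}$, and the two-point argument (Tsybakov, 2009, Ch. 2) gives the bound. Combining this with Steps 2–4 and $r\ge b$ completes the proof. $\blacksquare$

**Corollary 5.** Under Assumptions 1–2, $r_n^\star\asymp n^{-1/2}$ if and only if $s\ge d/4$ for Type I, and if and only if $s\ge d/2$ for Types II and III.

*Proof.* These are the conditions for $\rho=1/2$ in Table 1. $\blacksquare$

**Remark 1.** Theorem 4 places no limit on computation and allows every representation of the output. Steps 2–4 rely on $\mathbb Q$ being a probability measure. They do not apply to signed weights, which cannot be resampled as a probability distribution.

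### 4.2 Distributed Bayesian Filtering with Particles

In the DBF algorithm, agent $i$ has a normalized likelihood $\mathcal L_k^i$ at time $k$ and nonnegative weights $\mathcal A_k[i,j]$ that sum to one over $j$. It computes
$$
\mathcal U_k^i\propto\frac{\mathcal L_k^i}{\mathcal L_{k-1}^i}\prod_j\big(\mathcal U_{k-1}^j\big)^{\mathcal A_k[i,j]},\qquad
\mathcal T_k^i\propto\big(\mathcal U_k^i\big)^N .
$$
The likelihood ratio is known to the agent. It is bounded above and below by Assumption 3 of Bandyopadhyay and Chung (2018), so it can serve as $g$ in (1).

**Corollary 6.** Consider one DBF step with $N\ge2$ agents and at least two positive weights $\mathcal A_k[i,j]$. Suppose that the inputs and the known factor in each task below satisfy Assumptions 1–2.

1. Computing $\mathcal U_k^i$ from particles of the $\mathcal U_{k-1}^j$ has the Type I rates. Their exponents do not depend on $N$.
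2. Computing $\mathcal T_k^i$, from particles of $\mathcal U_k^i$ or directly from those of the $\mathcal U_{k-1}^j$, has the Type II rates with $m=N$.
3. Computing the joint likelihood centrally from particles of all $N$ normalized likelihoods also has the Type II rates with $m=N$.

*Proof.* The nonzero exponents are positive. They sum to one in the first task and to $N$ in the others. $\blacksquare$

Thus the power step is the bottleneck of a particle implementation, and merging it with the pooling step does not improve its worst-case rate.

## 5 Numerical Example

The tracking benchmark of Bandyopadhyay and Chung (2018) has state dimension $d=4$ and $N=50$ agents. Table 2 evaluates the exponents for these two numbers under Assumptions 1–2. The entries are computed from Table 1 and are not simulation results.

**Table 2.** Exponents for $d=4$ and $N=50$.

| $s$ | Pool, $\beta$ | Pool, $\rho$ | Power, $\beta$ | Power, $\rho$ | Density estimation, $s/(2s+d)$ |
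|---|---|---|---|---|---|
| 1/2 | 0.25 | 0.25 | 0.128 | 0.127 | 0.100 |
| 1 | 0.5 | 0.5 | 0.255 | 0.253 | 0.167 |
| 2 | 1 | 0.5 | 0.510 | 0.5 | 0.250 |
| 4 | 2 | 0.5 | 1.014 | 0.5 | 0.333 |

For Lipschitz pdfs, reaching $r\le\varepsilon$ takes order $\varepsilon^{-2}$ particles in the pooling step and order $\varepsilon^{-3.96}$ in the power step. A guarantee based on estimating the densities themselves asks for order $\varepsilon^{-6}$.

## 6 Conclusions

We found the optimal bias and mean-square error of particle fusion for every nontrivial product of fixed powers of smooth pdfs that are bounded away from zero on a torus. Particles are an imperfect substitute for pdfs in all these rules. The LogOP keeps the Monte Carlo rate down to smoothness $d/4$, while multiplication and division need $d/2$.

The results cover a single step with independent input particles. The constants are not optimized and may grow quickly with the dimension and the number of agents. We have not analyzed the dependence between particles that arises when fusion is repeated over time.

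## Appendix A: Proof of Lemma 1

Split each kernel into its positive and negative parts, and absorb constant factors into $\Psi$. We may then assume $0\le\kappa_j\le\lambda$. For a batch $\Pi$ of agent $i_j$, put
$$
Y_j(x)=\prod_{t\in\Pi}\big(1-\kappa_j(x-t)/\lambda\big)\in[0,1].
$$
The generating functional of a Poisson process gives
$$
\zeta_j(x):=\mathbb EY_j(x)=\exp\big(-\kappa_j*p_{i_j}(x)\big).
$$
Since $\int\kappa_j\le C\lambda h^d=C$, we have $\zeta_j\ge c$. Hence $\psi(x)=G(\zeta(x))$ for a fixed smooth, strictly positive function $G$ on $[0,1]^q$.

Fix an integer $\nu$. For $z_0\in[0,1]^q$, let $P_{z_0}(z)$ be the Taylor polynomial of $G$ at $z_0$ of degree $2\nu-1$, plus $C_1|z-z_0|^{2\nu}$. Here $C_1$ is a uniform constant for the Taylor remainder. On the unit cube,
$$
G(z)\le P_{z_0}(z)\le G(z)+2C_1|z-z_0|^{2\nu}.\tag{A.1}
$$
The coefficients of $P_{z_0}$ are bounded uniformly in $z_0$.

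Take $R$ independent copies $Y^{(1)},\dots,Y^{(R)}$ of the vector field $Y$. In $P_{z_0}$, replace each monomial $z_{j_1}\cdots z_{j_e}$ by the average of $Y^{(r_1)}_{j_1}\cdots Y^{(r_e)}_{j_e}$ over distinct indices $r_1,\dots,r_e$. Call the result $W_{z_0}(x)$. It is bounded, and its mean is $P_{z_0}(\zeta(x))$.

Allowing repeated indices changes each average by at most $e^2/R$. It also turns the whole expression into $P_{z_0}(\bar Y(x))$, where $\bar Y$ is the mean of the copies. By (A.1),
$$
W_{z_0}(x)\ge\min G-C/R .
$$
This is nonnegative for a sufficiently large fixed $R$.

To choose $z_0$, take one further batch per agent, and let $\mathscr P$ be the $\sigma$-field they generate. Let $\hat p_i(x)$ be the count in the cube of side $\sqrt h$ centered at $x$, divided by $\lambda h^{d/2}=\sqrt\lambda$. Its bias is $O(h^{\min\{s,1\}/2})$, and its centered $L_e$ norm is $O(\lambda^{-1/4})$ for each fixed $e$. Put $\hat\zeta_j(x)=\exp(-\hat p_{i_j}(x)\int\kappa_j)$. Then
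$$
\mathbb E|\hat\zeta(x)-\zeta(x)|^{4\nu}\le C_\nu\lambda^{-c\nu},
$$
with $c$ independent of $\nu$.

Set $W(x)=W_{\hat\zeta(x)}(x)$. Property 1 was shown above. Property 2 holds because, given $\mathscr P$, the value $W(x)$ depends only on Poisson points within distance $Ch$ of $x$. Property 3 follows from (A.1) when $c\nu\ge2J$. $\blacksquare$

## Appendix B: Proof of Lemma 2

Let $K$ be a smooth, compactly supported kernel with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Put $K_\varepsilon=\varepsilon^{-d}K(\cdot/\varepsilon)$. Taylor's theorem gives
$$
\|K_\varepsilon*f-f\|_\infty\le C\varepsilon^t\|f\|_{C^t},\qquad0<t\le s.\tag{B.1}
$$
Let $\bar p_i=K_h*p_i$ and $\bar\Phi=\prod_{i\ge1}\bar p_i^{\,a_i}$. For large $\lambda$, we have $\bar p_i\in[1/(2B),2B]$. Each formula below is smooth and positive on a fixed compact range of its arguments, so it extends to a function $\Psi$ as in Definition 1.

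For Type III, take $\psi_i=\bar\Phi$ and apply (B.1).

For Types I and II, (3) with $t_i=p_i/\bar p_i$ gives
$$
\prod_{i=1}^M p_i^{a_i}=\bar\Phi\sum_{i=0}^M c_i\,(p_i/\bar p_i)^m+O(h^{2s}).\tag{B.2}
$$
For Type I we have $m=1$, and we take $\psi_i=\bar\Phi/\bar p_i$.

For Type II, it suffices to find admissible functions $\omega_i$ with
$$
\omega_i\,(k*p_i)=p_i/\bar p_i+O(\delta),\tag{B.3}
$$
since we can then take $\psi_i=\bar\Phi\,\omega_i^m$ in (B.2). We drop the index $i$ and write $\Gamma f=k*f-f$.

If $s\le2$, the symmetry of $k$ gives $\|\Gamma p\|_\infty\le C\ell^s=Ch^su^{\sigma/d}$. So $\omega=1/\bar p$ satisfies (B.3).

Now let $s>2$. Define $L$ by $\lambda L^{d+2}=\ell^2$. Then $\ell\le L\le h$ and $\ell^2L^{s-2}=h^su^{\sigma/d}$. By symmetry,
$$
\Gamma f(x)=\int k(t)\int_0^1(1-z)\,t^{\mathsf T}\nabla^2f(x+zt)\,t\;dz\,dt .
$$
Consequently,
$$
\|\Gamma p\|_{C^{s-2}}\le C\ell^2,\qquad\|\Gamma K_\varepsilon\|_\infty\le C\ell^2\varepsilon^{-d-2}.\tag{B.4}
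$$
Define
$$
y=\bar p+K_L*\Gamma p,\qquad v=\frac{h^2}{\ell^2}\,K_h*\Gamma p,\qquad w=\frac{\ell^2}{h^2}\,(K_L*p-\bar p),
$$
and
$$
\omega=\frac1y\Big(1+\frac{vw}{y\bar p}\Big).
$$
By (B.4) and the choice of $L$, each of $y,v,w$ is the convolution of $p$ with a kernel bounded by $C\lambda$ and supported in a ball of radius $Ch$. Also $y-\bar p$, $v$, and $w$ tend to zero uniformly as $\lambda\to\infty$. Hence $\omega$ is admissible.

Put $e=p-\bar p=O(h^s)$. From (B.1) and (B.4),
$$
k*p=y+e+O(\ell^2L^{s-2}),
$$
and
$$
vw-(y-\bar p)\,e=(K_h*\Gamma p)(K_L*p-p)+(K_h*\Gamma p-K_L*\Gamma p)\,e=O\big(\ell^2L^s+\ell^2h^{2s-2}\big).
$$
Both remainders are $O(\delta)$, and so is $e^2$. Therefore
$$
\omega\,(k*p)=\Big(1+\frac ey\Big)\Big(1+\frac e{\bar p}-\frac ey\Big)+O(\delta)=1+\frac e{\bar p}+O(\delta),
$$
which is (B.3). $\blacksquare$
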